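# On Cournot-Nash-Walras equilibria and the order of bilateral exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract** Cournot-Nash-Walras (CNW) equilibria are supposed to emerge from bilateral trades in a rare resource. We show that this can fail globally, even when the game is strongly monotone and the equilibrium is unique. Consider such an oligopoly with an interior equilibrium and a positive resource price. Let the resource be traded also by many small identical outsiders with quadratic benefits, and let two agents who meet trade myopically until their marginal values agree. Assume that the equilibrium outputs are not all equal, that the inverse demand has a nonzero second derivative at the equilibrium, and that it is not a shifted exponential on any interval. Then, from *every* non-equilibrium allocation, the order of the meetings alone can steer the firms close to *any* point of the connected region around the equilibrium in which the resource constrains them all. The number of outsiders needed depends on the target and the accuracy, but not on the initial allocation. If the outputs are equal or the second derivative vanishes, the equilibrium is instead locally stable under all orders. In both cases, with many small outsiders, uniformly random meetings converge. Finally, without outsiders, a smooth positive inverse demand with negative slope guarantees convergence in all strongly monotone markets and under all fair orders if and only if it is affine.

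**Keywords** Cournot-Nash-Walras equilibrium · Bilateral exchange · Agenda control · Stability · Majorization

## 1 Introduction and preliminaries

Outrata, Ferris, Červinka and Outrata [17] studied oligopolies whose firms compete in quantities and trade a rare resource, such as emission permits, at a market-clearing price. They proved that the resulting CNW equilibria exist, computed them, and analyzed their dependence on the data. The concept goes back to Flåm [8], whose market has no auctioneer. His players compute a Nash equilibrium for their current holdings and then pass the resource to each other in bilateral deals. This process is set aside in [17], where the equilibrium is computed in one step. It is natural to ask whether the traders would actually arrive at the computed point.

For agents who do not affect each other's payoffs there is a long line of affirmative results, see [5, 6, 7]. With transferable utility, the reason is that every deal increases the total payoff. For games, Flåm [8] and Flåm and Gramstad [9] give adaptive processes which reach the equilibrium under suitable conditions. These are the closest works to ours.

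Here we ask how much the outcome depends on who meets whom. There is one resource, the game is strongly monotone as in [17], and the agents are myopic and have no budget constraints. For the first three results the equilibrium is interior and has a positive price. Besides the firms, $N$ identical *outsiders* with quadratic benefits hold the resource, in the spirit of the competitive fringe of [12]. Let $p$ be the inverse demand, $\bar y_i$ the equilibrium outputs and $\bar T$ their sum.

- Let $p''(\bar T)\ne0$, let the $\bar y_i$ be not all equal, and let the outsiders be small. Then there is an open set $W$ of holdings, independent of $N$, each point of which can be approached to a given accuracy from every non-equilibrium allocation once $N$ is large. Unless $p$ is a shifted exponential on some interval, $W$ is the whole connected region around the equilibrium in which the resource constrains all firms (Theorem 1).
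- If $p''(\bar T)=0$ or all $\bar y_i$ are equal, the equilibrium is locally stable under all orders, for every $N$ (Theorem 2). So the criterion is exact.
- With many small outsiders, uniformly random meetings converge at a linear rate in either case (Theorem 3).
- In the model of [17] itself, without outsiders, convergence in all markets and for all fair orders characterizes affine demand among positive $C^2$ functions with $p'<0$ (Theorem 4).

Theorem 1 resembles McKelvey's theorem on agenda control in majority voting [15]. In his setting there is no equilibrium, whereas here there is a unique one.

The proof draws on three known ideas. First, a field of marginal values which is not a gradient admits a cycle along which money is lost, cf. [13]; Carnot cycles driven by an external trader appear in [2]. Second, long chains of pairwise averagings can be almost reversible [3, 10, 16]. Third, a bounded semigroup of matrices is nonexpansive in a suitable norm [4, 18]. Our market has no external trader, and each deal closes the price gap that caused it. The main step is to show that an arbitrarily weak asymmetry between two firms can regenerate these gaps faster than trading closes them.

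Section 2 describes the model. Section 3 treats the linearized process, and Section 4 proves the main theorem. Section 5 contains the two stability results, and Section 6 deals with markets without outsiders.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Positive definite matrices need not be symmetric. Two classical facts will be used.

**Proposition 1** (Hardy, Littlewood, Pólya, Rado; see [14]) *Let $w,w'\in\mathbb R^n$ have equal sums. Suppose that, for every $k$, the sum of the $k$ largest entries of $w$ does not exceed that of $w'$. Then $w$ is a convex combination of permutations of $w'$.*

**Proposition 2** (Berger, Wang [1]) *For a finite set of square matrices of the same size, let $\rho_n$ be the largest spectral radius and $\hat\rho_n$ the largest norm of a product of length $n$. Then $\limsup_n\rho_n^{1/n}=\lim_n\hat\rho_n^{1/n}$.*

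## 2 Problem formulation

There are $m\ge2$ firms. Firm $i$ produces $y_i\in A_i=[a_i,b_i]$, where $0\le a_i<b_i$. This costs $c_i(y_i)$ and requires $q_i(y_i)$ units of the resource. The product sells at the price $p(T)$, $T=\sum_iy_i$. Put $A=\prod_iA_i$ and

$$G_i(y)=c_i'(y_i)-y_ip'(T)-p(T).\tag{1}$$

The standing assumptions are as follows.

A1: The functions $c_i,q_i$ are $C^2$ near $A_i$, and $p$ is $C^2$ near $[\sum a_i,\sum b_i]$. Each $q_i$ is convex, with $q_i'>0$ on $A_i$.

A2: $\nabla G$ is positive definite on $A$. We denote by $\sigma>0$ a modulus of strong monotonicity of $G$.

A2 is the property on which the stability analysis in [17] rests. It holds, for instance, if the $c_i$ are convex and $T|p''(T)|<-2p'(T)$. Indeed, in that case

$$\langle\nabla G\,h,h\rangle\ge|p'|\big(\|h\|^2+\langle\mathbf 1,h\rangle^2\big)-T|p''|\,\|h\|\,|\langle\mathbf 1,h\rangle|>0\quad\text{for }h\neq0 .$$

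There are also $N\ge0$ outsiders, who do not sell the product. Outsider $k$ holds $z_k\in[0,\kappa P]$ and has the benefit $Pz_k-z_k^2/(2\kappa)$. Its marginal value is thus $v_k=P-z_k/\kappa\in[0,P]$. The number $\kappa>0$ measures the size of an outsider. The constant $P>0$ exceeds $-G_i(y)/q_i'(y_i)$ for all $i$ and all $y\in A$. The total stock of the resource is $\Xi$.

**Definition 1** A triple $(\pi,y,z)$ is a *CNW equilibrium* if each $z_k$ maximizes the benefit less $\pi z_k$, and

$$0\in G_i(y)+\pi q_i'(y_i)+N_{A_i}(y_i)\ \ \forall i,\qquad 0\le\pi\ \perp\ \Xi-\sum_iq_i(y_i)-\sum_kz_k\ge0.\tag{2}$$

Here $N_{A_i}$ is the normal cone. For $N=0$, (2) is the generalized equation solved in [17].

Out of equilibrium, firm $i$ holds $u_i\in U_i=q_i(A_i)$. Put $U=\prod_iU_i$. An *allocation* is a vector $x=(u,z)\in U\times[0,\kappa P]^N$ with sum $\Xi$. We assume that allocations exist.

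Given $u$, the firms play the Cournot game with the strategy sets $[a_i,q_i^{-1}(u_i)]$. By A2 it has a unique equilibrium $Y(u)$. The marginal value of the resource to firm $i$ is the multiplier

$$\mu_i(u)=\frac{\max\{-G_i(Y(u)),0\}}{q_i'(Y_i(u))}.\tag{3}$$

We collect the marginal values of all agents in $\lambda(x)=(\mu(u),v)$.

**Lemma 1** *The maps $Y$ and $\mu$ are Lipschitz, and $\mu_i(u)>0$ implies $q_i(Y_i(u))=u_i$. For all $u,u'\in U$,*

$$\langle G(Y(u)),Y(u')-Y(u)\rangle\ge-\langle\mu(u),u'-u\rangle,\tag{4}$$

$$\langle\mu(u)-\mu(u'),u-u'\rangle\le-\sigma\|Y(u)-Y(u')\|^2.\tag{5}$$

*Proof* For small $\tau>0$ the map $y\mapsto y-\tau G(y)$ is a contraction on $A$. The point $Y(u)$ is the fixed point of its composition with the projection onto the box of strategies. This projection is Lipschitz in $u$, and hence so are $Y$ and $\mu$.

Let $y=Y(u)$ and $y'=Y(u')$. If $G_i(y)<0$, then $q_i(y_i)=u_i$. If $G_i(y)>0$, then $y_i=a_i$. By the convexity of $q_i$,

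$$G_i(y)(y_i'-y_i)\ge-\mu_i(u)q_i'(y_i)(y_i'-y_i)\ge-\mu_i(u)\big(q_i(y_i')-q_i(y_i)\big)\ge-\mu_i(u)(u_i'-u_i).$$

This gives (4). Adding (4) to its counterpart with $u,u'$ interchanged gives (5). ∎

We fix a Lipschitz constant $L$ of $\mu$.

**Definition 2** In a *meeting* of agents $i$ and $j$, the resource flows from the one with the lower marginal value to the other. The flow stops as soon as the two marginal values coincide, the seller reaches its lower bound, or the buyer reaches its upper bound. The result is denoted by $E_{ij}(x)$. An *agenda* is a sequence of pairs of agents. An infinite agenda is *fair* if it contains every pair infinitely often.

The maps $E_{ij}$ are defined for all vectors of holdings, whatever their sum. When an outsider takes part, the gap between the marginal values is continuous and, by (5), strictly decreasing in the amount transferred. Such meetings are therefore continuous maps.

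Two outsiders simply average their holdings. If firm $i$ meets an outsider with marginal value $v$, that value moves toward $\mu_i(u)\in[0,P)$ without passing it, so the outsider's bounds play no role. The firm buys $t=\vartheta\kappa(\mu_i(u)-v)$ with some $\vartheta\in[0,1]$. Unless an endpoint of $U_i$ stops the flow,

$$\mu_i(u+te_i)=v+t/\kappa\qquad\text{and}\qquad\vartheta\ge\frac1{1+\kappa L}.\tag{6}$$

Let $\Omega_0$ be the open set of those $u\in\operatorname{int}U$ for which $\mu_i(u)>0$ for all $i$. On $\Omega_0$ we have $y_i=Y_i(u)=q_i^{-1}(u_i)$, and $\mu$ is $C^1$. With $D=\operatorname{diag}(q_i'(y_i))$, the matrix

$$-\nabla\mu(u)=D^{-1}\big(\nabla G(y)+\operatorname{diag}(\mu_iq_i''(y_i))\big)D^{-1}$$

is positive definite, and

$$\partial_j\mu_i(u)=\frac{p'(T)+y_ip''(T)}{q_i'(y_i)\,q_j'(y_j)}\qquad(j\ne i).\tag{7}$$

*Remark 1* Suppose that a firm trades with an outsider while $u$ stays in $\Omega_0$. The outputs of its rivals do not change, so $\mu_i$ is the derivative of its actual profit. If the deal is settled at the final common marginal value, both parties gain strictly.

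**Definition 3** An allocation $\bar x=(\bar u,\bar z)$ is a *regular equilibrium* if $\bar u\in\Omega_0$ and $\lambda(\bar x)=\bar\pi\mathbf 1$ for some $\bar\pi$. We then put $\bar y=Y(\bar u)$ and $\bar T=\sum\bar y_i$, and denote by $\Omega$ the connected component of $\Omega_0$ containing $\bar u$.

Regular equilibria correspond to the CNW equilibria with $\bar\pi>0$ and $\bar y\in\operatorname{int}A$. Whenever we vary $N$ or $\kappa$, we keep $\bar u$ and $\bar\pi$ fixed by taking $\Xi=\sum\bar u_i+N\kappa(P-\bar\pi)$. Every allocation then satisfies

$$\sum_i(u_i-\bar u_i)=\kappa\sum_k(v_k-\bar\pi).\tag{8}$$

**Lemma 2** *Let $\bar x$ be a regular equilibrium. Then $(\bar\pi,\bar y,\bar z)$ is the only CNW equilibrium. There is $\gamma\in(0,L]$ such that*

$$\langle\mu(u)-\bar\pi\mathbf 1,u-\bar u\rangle\le-\sigma\|Y(u)-\bar y\|^2\le-\gamma\|u-\bar u\|^2\qquad(u\in U).\tag{9}$$

*Consequently $\langle\lambda(x),x-\bar x\rangle<0$ for every allocation $x\neq\bar x$, and the marginal values at such an $x$ are not all equal.*

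*Proof* Let $(\pi,y,z)$ be a CNW equilibrium. Adding the optimality conditions of the two equilibria and using the convexity of the $q_i$, we get

$$\sigma\|y-\bar y\|^2+\kappa^{-1}\|z-\bar z\|^2\le(\bar\pi-\pi)\Big(\sum q_i(y_i)+\sum z_k-\Xi\Big)\le0.$$

So $y=\bar y$ and $z=\bar z$. Since $\bar y$ is interior, also $\pi=\bar\pi$.

Near $\bar u$ the map $Y$ has a Lipschitz inverse. If $Y(u)=\bar y$, then $\mu(u)=\bar\pi\mathbf 1$, and Lemma 1 gives $u=\bar u$. Now (9) follows from (5) and compactness. For the last assertion, add $\langle v-\bar\pi\mathbf 1,z-\bar z\rangle=-\|z-\bar z\|^2/\kappa$ to (9) and use $\langle\mathbf 1,x-\bar x\rangle=0$. ∎

**Lemma 3** *Let $\bar x$ be a regular equilibrium of a market with at least three agents. For every allocation $x\ne\bar x$ and every pair $\{i,j\}$, some finite agenda containing this pair leads from $x$ to an allocation different from $\bar x$.*

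*Proof* We may assume that $E_{ij}(x)=\bar x$, say $x=\bar x+t(e_i-e_j)$ with $t>0$. By Lemma 2, $\lambda_i(x)<\lambda_j(x)$. Any third agent $k$ has an interior holding, and $\lambda_k(x)>\lambda_i(x)$ or $\lambda_k(x)<\lambda_j(x)$. So one of the meetings $\{k,i\}$, $\{k,j\}$ moves $x_k$ away from $\bar x_k$. A subsequent meeting of $i$ and $j$ does not change $x_k$. ∎

## 3 Instability of the linearized exchange

Let $\bar x$ be a regular equilibrium. Put

$$B=-\nabla\mu(\bar u),\qquad M=\operatorname{diag}(B,\kappa^{-1}I_N),\qquad H=\{\xi\in\mathbb R^{m+N}\mid\langle\mathbf 1,\xi\rangle=0\}.$$

By the implicit function theorem, $E_{ij}$ is $C^1$ near $\bar x$. Its derivative at $\bar x$ is the projection

$$R_d\,\xi=\xi-\frac{\langle M\xi,d\rangle}{\langle Md,d\rangle}\,d,\qquad d=e_i-e_j .$$

This is a meeting in the linear model with holdings $\xi$ and marginal values $-M\xi$. We call $d$ a *pair vector*. It is *outer* if at least one of $i,j$ is an outsider. By (7), $B$ is nonsymmetric exactly when

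$$p''(\bar T)\ne0\quad\text{and the outputs }\bar y_1,\dots,\bar y_m\text{ are not all equal.}\tag{10}$$

We first construct a cycle along which two firms are net buyers above every price level in a certain range.

**Lemma 4** *Let $B_0$ be an invertible nonsymmetric $2\times2$ matrix. There are numbers $0<\rho<g<1$ and a smooth closed curve $h(\theta)$ with the following properties. The components of $w(\theta)=-B_0h(\theta)$ are nonzero multiples of $\cos\theta$ or $\sin\theta$, and*

(a) *$|w_i(0)|\le\rho$ for $i=1,2$;*

(b) *$w_i<g$ wherever $h_i'\le0$, and $w_i>-g$ wherever $h_i'\ge0$;*

(c) *the function $F(\ell)=\sum_{i=1}^2\int_{\{w_i>\ell\}}h_i'\,d\theta$, where $\theta$ runs over one period, is continuous and positive on $[-g,g]$.*

*Proof* Let $C=B_0^{-1}$, so that $C_{12}\neq C_{21}$. After relabeling, $|C_{21}|\ge|C_{12}|$. Put $s=\operatorname{sign}C_{21}$, $\alpha=|C_{21}|>0$ and $\beta=sC_{12}<\alpha$. Choose $\rho\in(0,1)$ with $\alpha\rho>\beta$, and let

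$$w(\theta)=(\rho\cos\theta,\ s\sin\theta),\qquad h=-Cw.$$

Then (a) holds. We have $h_2'=\alpha\rho>0$ where $w_2=1$, and $h_2'=-\alpha\rho<0$ where $w_2=-1$. By compactness, (b) holds for some $g\in(\rho,1)$.

The integral of $w_i'$ over $\{w_i>\ell\}$ vanishes. Hence, for $|\ell|<1$,

$$F(\ell)=-C_{12}\int_{\{w_1>\ell\}}w_2'\,d\theta-C_{21}\int_{\{w_2>\ell\}}w_1'\,d\theta=2\alpha\rho\sqrt{1-\ell^2}-2\beta\sqrt{(1-\ell^2/\rho^2)_+}.$$

This is at least $2(\alpha\rho-\max\{\beta,0\})\sqrt{1-\ell^2}>0$. ∎

**Proposition 3** *Let $B$ be any positive definite nonsymmetric matrix and let $\kappa>0$. There is $K=K(B,\kappa)\ge3$ such that, for $N\ge K$, every nonzero $\xi\in H$ has an unbounded orbit under the products of the $R_d$ with outer $d$.*

*Proof* *Step 1: an invariant norm.* The vectors of $H$ with bounded orbits form a subspace $H_0$ which is invariant under all outer $R_d$. Suppose that $0\ne\xi\in H_0$ and $N\ge3$.

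The outer vectors span $H$, and $\langle M\xi,\xi\rangle>0$. So $R_d\xi\neq\xi$ for some outer $d$, and this $d$ lies in $H_0$. Let $k$ be an outsider involved in $d$, and let $l$ be an outsider not involved in it. Then $\langle Md,e_k-e_l\rangle\ne0$, which gives $e_k-e_l\in H_0$. For every agent $j\ne k$ we have $\langle M(e_k-e_l),e_k-e_j\rangle>0$, which gives $e_k-e_j\in H_0$. Thus $H_0=H$.

It follows that

$$\|\xi\|_*=\sup\{\|R\xi\|\mid R\text{ is a product, possibly empty, of outer }R_d\}$$

is a norm on $H$. No outer $R_d$ increases it, and it is invariant under permutations of the outsiders.

Call an outer vector $d=e_i-e_j$ *profitable* at $\xi$ if agent $i$ has a strictly higher marginal value than agent $j$. Then $R_d\xi=\xi+td$ with $t>0$. By convexity, the directional derivative of $\|\cdot\|_*$ at $\xi$ along $d$ is nonpositive. Directional derivatives of a norm are sublinear. Therefore $\|\cdot\|_*$ does not increase along a Lipschitz path whose velocity is almost everywhere a nonnegative combination of profitable vectors. We now construct such a path, using a number $K$ of outsiders that depends only on $B$ and $\kappa$, along which the norm must increase.

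*Step 2: the path.* We may assume that the leading $2\times2$ block $B_0$ of $B$ is nonsymmetric. Take $h,w,\rho,g,F$ from Lemma 4. For a large $n$, put $\delta=g/n$ and $\ell_j=j\delta$ for $|j|\le n$. Form $2n+1$ groups of $\nu$ outsiders each, and give the members of group $j$ the marginal value $\ell_j$. All other coordinates of the initial vector $\xi^0$ are zero, so $\xi^0\in H$.

The holdings of firms 1 and 2 move along the segment from $0$ to $h(0)$, go $J$ times around the curve $h$, and return to $0$ along the segment. The other firms do not trade. A firm with marginal value $w_i$ buys from the group with the largest $\ell_j\le w_i-\delta$, and sells to the group with the smallest $\ell_j\ge w_i+\delta$. The members of a group share each trade equally. By (a), (b) and compactness, the required groups exist when $n$ is large.

Fix $j>-n$. The trading partner of firm $i$ has index at least $j$ exactly when $w_i>\ell_j$, except possibly where $|w_i-\ell_j|\le2\delta$. The measure of these exceptional $\theta$ tends to zero with $\delta$, uniformly in $j$. So, during one revolution, the groups $j,\dots,n$ together sell the net amount $F(\ell_j)+o(1)$. By (c), we can fix $n$ so that all these amounts are positive.

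Next fix $J$ so large that the revolutions outweigh the two segments. If $s_j$ denotes the total net sale of group $j$, then

$$\sum_{k=j}^ns_k>0\quad(-n<j\le n),\qquad\sum_{k=-n}^ns_k=0.\tag{11}$$

The amounts traded do not depend on $\nu$, and a net sale $s$ raises the marginal value of a group by $s/(\kappa\nu)$. Fix $\nu$ so large that the marginal value of group $j$ stays within $\delta/2$ of $\ell_j$ at all times. Then all transfers are profitable. Put $K=(2n+1)\nu$. For $N\ge K$, the endpoint $\xi^1$ of the path satisfies $\|\xi^1\|_*\le\|\xi^0\|_*$.

*Step 3: the contradiction.* Let $w^0,w^1\in\mathbb R^K$ be the initial and final marginal values of the $K$ outsiders. Both have sum zero. By (11), for $0<k<K$ the sum of the $k$ largest entries is strictly greater for $w^1$ than for $w^0$. By Proposition 1, for small $\tau>0$ the vector $(1+\tau)w^0$ is a convex combination of permutations of $w^1$.

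The vectors $\xi^0$ and $\xi^1$ equal $-\kappa w^0$ and $-\kappa w^1$ on these $K$ coordinates and vanish elsewhere. Hence

$$(1+\tau)\|\xi^0\|_*\le\|\xi^1\|_*\le\|\xi^0\|_*,$$

which is impossible. So $H_0=\{0\}$. ∎

We say that a set of pairs *expands* at $\bar x$ if every nonzero $\xi\in H$ has an unbounded orbit under the corresponding $R_d$.

**Lemma 5** *Let a set of pairs expand at $\bar x$, and let $\mathcal U\subset\Omega$ be a closed ball centered at $\bar u$. There is $r>0$ with the following property. Let $x$ be any vector of holdings, not necessarily with sum $\Xi$, such that $\|x-\bar x\|<r$ and the marginal values at $x$ are not all equal. Then a finite agenda of these pairs leads from $x$ to some $x'$ with $\|x'-\bar x\|\ge r$, while $u$ stays in $\mathcal U$.*

*Proof* Since $M$ is positive definite, the implicit function theorem assigns to each $x$ near $\bar x$ a point $\hat x$ with the same sum and with equal marginal values. This point depends only on the sum, is fixed by all meetings, and tends to $\bar x$ as $x\to\bar x$.

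By compactness of the unit sphere, there are finitely many products $R^1,\dots,R^J$ such that each $\xi\in H$ satisfies $\|R^j\xi\|\ge3\|\xi\|$ for some $j$. The corresponding compositions $E^j$ of meetings are $C^1$ near $\bar x$. Therefore

$$\|E^j(x)-\hat x-R^j(x-\hat x)\|=o(1)\,\|x-\hat x\|\qquad\text{as }x\to\bar x.$$

For small $r$ and $\|x-\bar x\|<r$, one of the maps $E^j$ thus at least doubles the distance to $\hat x$, and all its intermediate holdings $u$ lie in $\mathcal U$. Since $x\neq\hat x$, repeating this step leads out of the ball. ∎

**Corollary 1** *Let there be at least three agents, and let some set of pairs expand at $\bar x$.*

(i) *There is $r>0$ such that, from every allocation $x\ne\bar x$, some fair agenda leads infinitely often to a distance at least $r$ from $\bar x$.*

(ii) *There is a periodic fair agenda under which $\bar x$ is Lyapunov unstable.*

*Proof* For (i), apply Lemmas 3 and 5 alternately, using Lemma 2.

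For (ii), note that the proof of Lemma 3 works in the linear model as well. So each unit vector of $H$ is stretched by a factor greater than 2 by some product in which every pair occurs. By compactness, finitely many such products suffice. For this finite set of matrices $\hat\rho_n\ge2^n$. By Proposition 2, some product of them has spectral radius greater than 1 on $H$. Repeat the corresponding agenda periodically. Its period map is $C^1$ near the fixed point $\bar x$, and its derivative there has an eigenvalue outside the unit disc. So $\bar x$ is unstable. ∎

## 4 Reachable allocations

In this section $\bar x$ is a regular equilibrium satisfying (10), and

$$\kappa\le\kappa_0:=\min\Big\{\frac{\gamma}{16mL^2},\ \frac{\operatorname{dist}(\bar u,\partial U)}{2P}\Big\}.$$

The number $\kappa_0$ does not depend on $N$.

**Lemma 6** *Let $u\ne\bar u$, and let an outsider have a marginal value $v$ with $|v-\bar\pi|\le\gamma\|u-\bar u\|/(2\sqrt m)$. For some firm $i$, a meeting with this outsider moves $u_i$ toward $\bar u_i$ by at most half of their distance. It multiplies $\|u-\bar u\|^2$ by a factor of at most $1-\kappa\gamma/(2m(1+\kappa L))$.*

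*Proof* Put $h=u-\bar u$. By (9), $\sum_ih_i(\mu_i(u)-v)\le-\gamma\|h\|^2/2$. Choose $i$ with

$$h_i(\mu_i(u)-v)\le-\gamma\|h\|^2/(2m).$$

Since $|\mu_i(u)-v|\le2L\|h\|$, we have $|h_i|\ge\gamma\|h\|/(4mL)$. The transfer $t$ is directed toward $\bar u_i$, and $|t|\le2\kappa L\|h\|\le|h_i|/2$. Thus (6) applies and gives $|h_it|\ge\kappa\gamma\|h\|^2/(2m(1+\kappa L))$. Finally, $(h_i+t)^2\le h_i^2-|h_it|$. ∎

We first work with an unlimited reserve of *fresh* outsiders, meaning outsiders with marginal value $\bar\pi$. A *configuration* $(u;v_1,\dots,v_k)$ consists of $u\in\Omega$ and the marginal values of finitely many outsiders. The following *operations* are allowed:

- adding a fresh outsider;
- discarding or renumbering outsiders;
- holding a meeting which involves an outsider and during which $u$ stays in $\Omega$.

Write $s\leadsto s'$ if $s'$ is a limit of configurations obtained from $s$ by finitely many operations. A finite sequence of operations is defined on a relatively open set and is continuous there. Hence $\leadsto$ is transitive. Further outsiders can always be carried along as spectators.

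Fix a closed ball $\mathcal U\subset\Omega$ centered at $\bar u$. Applying Lemma 6 repeatedly with fresh outsiders gives

$$(u;v_1,\dots,v_k)\leadsto(\bar u;v_1,\dots,v_k)\qquad(u\in\mathcal U).\tag{12}$$

Let $K$ be given by Proposition 3. Let $r$ be given by Lemma 5 for the market with $K$ outsiders and the outer pairs. Denote by $\mathcal C$ the compact set of allocations of that market with $u\in\mathcal U$ and $\|x-\bar x\|\ge r$. We regard its elements as configurations.

**Lemma 7** (a) *For every $v\ne\bar\pi$ there is $s\in\mathcal C$ with $(\bar u;v)\leadsto s$.*

(b) *There is $\eta>0$ such that every $s\in\mathcal C$ satisfies $s\leadsto(\bar u;v_+,v_-)$ for some $v_+>\bar\pi+\eta$ and $v_-<\bar\pi-\eta$.*

*Proof* (a) Repeated averaging with fresh outsiders produces values $v^n\to\bar\pi$ with $v^n\ne\bar\pi$. Add $K-1$ fresh outsiders to $(\bar u;v^n)$ and apply Lemma 5. Every cluster point of the resulting configurations satisfies (8) and lies in $\mathcal C$.

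(b) Let $s\in\mathcal C$. Either some outsider has a marginal value $v\ne\bar\pi$, or $u\ne\bar u$ and one application of Lemma 6 creates such an outsider. Keep this outsider aside. Apply Lemma 6 with fresh outsiders, discarding none, until

$$u\in\operatorname{int}\mathcal U\quad\text{and}\quad\Big|\sum_i(u_i-\bar u_i)\Big|<\kappa|v-\bar\pi|.$$

Identity (8) is preserved, so some other outsider now lies strictly on the opposite side of $\bar\pi$. The same operations work in a neighborhood of $s$, with both values bounded away from $\bar\pi$. Compactness of $\mathcal C$ yields $\eta$, and (12) completes the proof. ∎

The marginal values which can be produced from any disturbance, however small, form the set

$$I=\{\ell\in[0,P]\mid(\bar u;v)\leadsto(\bar u;\ell)\text{ for every }v\ne\bar\pi\}.$$

**Lemma 8** *The set $I$ is a closed interval with $\bar\pi\in\operatorname{int}I$. For every $v\neq\bar\pi$ and all $\ell_1,\dots,\ell_k\in I$ we have $(\bar u;v)\leadsto(\bar u;\ell_1,\dots,\ell_k)$.*

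*Proof* By averaging with fresh outsiders, one outsider with $v\ne\bar\pi$ yields any number of outsiders with marginal values different from $\bar\pi$. Using them one after another proves the second assertion. Consequently $I$ contains the midpoint of any two of its elements. It is also closed, so it is an interval.

In the same way, Lemma 7 yields $2^n$ outsiders with values above $\bar\pi+\eta$, for any $n$. Any $2^n$ outsiders can be brought to their exact mean by pairwise averaging. Take the first $j$ of those just produced, together with $2^n-j$ fresh ones. As $j$ runs from $0$ to $2^n$, the mean runs from $\bar\pi$ to a number above $\bar\pi+\eta$, in steps of at most $P2^{-n}$. Hence $[\bar\pi,\bar\pi+\eta]\subset I$. Similarly, $[\bar\pi-\eta,\bar\pi]\subset I$. ∎

Let $W$ be the connected component containing $\bar u$ of the open set

$$\{u\in\Omega\mid\mu_i(u)\in\operatorname{int}I\text{ for all }i\}.$$

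Any two points of $W$ are joined in $W$ by a polygonal path with edges parallel to the axes. Divide such a path into steps $u\to u+te_i$ so short that $\ell=\mu_i(u+te_i)-t/\kappa$ lies in $I$. By (6), a meeting of firm $i$ with an outsider of marginal value $\ell$ performs exactly this step. So the firms can be moved between any two points of $W$ by a finite list of outsiders with values in $I$. By Lemma 8,

$$(\bar u;v)\leadsto(u;\ )\qquad\text{for all }v\ne\bar\pi\text{ and }u\in W.\tag{13}$$

To identify $W$ we use the following condition. It says that $p$ is not of the form $\alpha+\beta\exp(-T/s)$, $s>0$, on any interval.

A3: There is no $s>0$ for which $p'+sp''$ vanishes on a nondegenerate interval.

**Lemma 9** *Under A3, $W=\Omega$.*

*Proof* Otherwise there is a point of $\Omega\cap\partial W$. At this point some $\mu_i$ equals an endpoint of $I$, say $\ell^+=\max I$. The case of $\min I$ is symmetric.

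The map $\mu$ takes a neighborhood $\mathcal V\subset\Omega$ of this point diffeomorphically onto a small open cube. The intersection of the cube with $(\operatorname{int}I)^m$ is convex. Its preimage in $\mathcal V$ meets $W$ and therefore lies in $W$. The set

$$\Gamma=\{u\in\mathcal V\mid\mu_i(u)=\ell^+,\ \mu_j(u)\in\operatorname{int}I\text{ for }j\ne i\}$$

is a nonempty connected $C^1$ hypersurface.

Suppose that $\partial_j\mu_i=0$ on $\Gamma$ for all $j\ne i$. Then $\Gamma$ is an open subset of a hyperplane $u_i=\text{const}$. On $\Gamma$ the output $y_i>0$ is constant, while $T$ ranges over a nondegenerate interval. By (7), this contradicts A3.

So there are $u^\circ\in\Gamma$ and $j\ne i$ with $\partial_j\mu_i(u^\circ)\ne0$. Since $\partial_i\mu_i<0$, we have $u^\circ+\tau e_i\in W$ for all small $\tau>0$. Choose a small $t\neq0$ of suitable sign, and then a much smaller $\tau>0$, such that

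$$u'=u^\circ+\tau e_i+te_j\quad\text{satisfies}\quad\mu_i(u')>\ell^+.$$

Consider the following tour.

1. Move the firms within $W$ from $\bar u$ to $u^\circ+\tau e_i$.
2. Change $u_j$ by $t$. One outsider with a value in $I$ does this, because $\mu_j(u^\circ)\in\operatorname{int}I$ and $t$ is small.
3. Let firm $i$ meet an outsider with the value $\ell^+$. The firm buys an amount $t'>0$ with $t'=O(|t|)$, and the outsider's value becomes $\ell^++t'/\kappa$.
4. Change $u_j$ by $-t$, as in step 2. The firms are now at $u^\circ+(\tau+t')e_i\in W$.
5. Return to $\bar u$ within $W$.

The tour uses finitely many outsiders, all with initial values in $I$. By Lemma 8, $\ell^++t'/\kappa\in I$. This contradicts the definition of $\ell^+$. ∎

It remains to replace the unlimited reserve by a fixed number of outsiders and to admit arbitrary initial allocations.

**Theorem 1** *Assume A1 and A2. Let $\bar x$ be a regular equilibrium satisfying (10), and let $0<\kappa\le\kappa_0$. There is an open set $W$ with $\bar u\in W\subset\Omega$, independent of $N$ and equal to $\Omega$ under A3, with the following property. For every compact $Z\subset W$ and every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and every allocation $x^0=(u^0,z^0)\ne\bar x$:*

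(i) *for every $u^*\in Z$, some finite agenda leads from $x^0$ to an allocation with $\|u-u^*\|<\varepsilon$;*

(ii) *there is a fair agenda along which $u$ enters the $\varepsilon$-neighborhood of every point of $Z$ infinitely often.*

*In (i), every meeting can be taken to involve an outsider. If the closed ball with center $\bar u$ and radius $\|u^0-\bar u\|$ lies in $\Omega$, then in (i) the holdings $u$ can moreover be kept in $\Omega$ throughout.*

*Proof* Let $O$ be a nonempty open subset of $W\setminus\{\bar u\}$. We show that, for large $N$, it can be reached from every $x^0\ne\bar x$.

By Lemma 7(b) and (13), for each $s\in\mathcal C$ some finite sequence of operations ends with $u\in O$. The same sequence works near $s$. By compactness, there is a bound $K'$, valid for all $s\in\mathcal C$, on the number of fresh outsiders needed. Let

$$N\ge\max\{K+K',\ 2m/(\gamma\kappa)\}.$$

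Put $\mathcal D=\Omega$ if the ball in the statement lies in $\Omega$, and $\mathcal D=U$ otherwise. Let $\mathcal R_0$ be the set of allocations reachable from $x^0$ by meetings which involve an outsider and keep $u$ in $\mathcal D$.

*Step 1: $\bar x$ is a limit of points of $\mathcal R_0\setminus\{\bar x\}$.* Suppose not. Then the nonempty set

$$\mathcal R=\{x\in\operatorname{cl}\mathcal R_0\mid x\ne\bar x,\ \|u-\bar u\|\le\|u^0-\bar u\|\}$$

is compact. Choose $x\in\mathcal R$ minimizing first $\|u-\bar u\|$ and then $\|z-\bar z\|$. By continuity, a meeting of two outsiders or a meeting from Lemma 6 takes $x$ into $\mathcal R\cup\{\bar x\}$.

Suppose that $z_k\ne z_l$. Averaging these holdings decreases $\|z-\bar z\|$, so it must lead to $\bar x$. Then $k$ and $l$ are the only agents away from their equilibrium holdings. Averaging $k$ with a third outsider decreases $\|z-\bar z\|$ without reaching $\bar x$, a contradiction.

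Thus all outsiders have the same value $v$. By (8), $u\ne\bar u$ and

$$|v-\bar\pi|\le\frac{\sqrt m\,\|u-\bar u\|}{\kappa N}\le\frac{\gamma\|u-\bar u\|}{2\sqrt m}.$$

Lemma 6 now decreases $\|u-\bar u\|$ without making it zero. This is again a contradiction.

*Step 2: reaching $O$.* Take $x^n\in\mathcal R_0\setminus\{\bar x\}$ with $x^n\to\bar x$. By Lemma 2, we can select $K$ outsiders so that the marginal values of these outsiders and of the firms are not all equal at $x^n$. Along a subsequence the selection is the same.

Apply Lemma 5 to this group, leaving the other outsiders idle, and let $x^*$ be a cluster point of the resulting elements of $\mathcal R_0$. At $x^*$ the other $N-K\ge K'$ outsiders are fresh, and the group forms an element of $\mathcal C$. So some agenda leads from $x^*$ into $O$ while keeping $u$ in $\Omega$. By continuity, it does so from nearby points of $\mathcal R_0$ as well.

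*Step 3: conclusion.* Cover $Z$ by finitely many open balls of radius $\varepsilon/2$ with centers in $Z$. Applying the above to their intersections with $W\setminus\{\bar u\}$ proves (i) and the last two assertions. None of these agendas ends at $\bar x$. We may therefore visit all the balls in turn, then let every pair meet by Lemma 3, and repeat forever. This proves (ii). ∎

*Remark 2* By Remark 1, for initial allocations near $\bar x$ every nonzero trade in (i) strictly increases the actual payoffs of both parties. The firms lose only through the trades of their rivals.

*Remark 3* Smaller steps do not protect against agenda control. Suppose that a meeting carries out only part of the transfer, but that uninterrupted repetition of any one pair, starting at any time, converges to $E_{ij}(x)$. Then (i) remains true. By continuity, it suffices to repeat each meeting of the agenda sufficiently often.

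*Example* Take the five-firm market of [17, Section 5, case A], with all lower production bounds set to 1 so that the costs are $C^2$. Here $p(T)=(5000/T)^{1/1.3}$. The equilibrium reported there has $\bar\pi=6.375$ and

$$\bar y=(6.651,\ 14.018,\ 18.600,\ 21.347,\ 23.988).$$

Conditions A1–A3 and (10) hold. For $y\in(1,24)^5$ all marginal costs are below $13.7$. For fixed $y_i$, the marginal revenue $p(T)+y_ip'(T)$ first increases and then decreases in $T$. It exceeds $14$ both at $T=y_i$ and at $T=120$. So the holdings corresponding to this whole cube lie in $\Omega$.

With enough small outsiders, the order of meetings can therefore produce any output vector in $(1,24)^5$ up to a prescribed error. For instance, it can give more than 80% of the market to the least efficient firm.

## 5 Stability of CNW equilibria under exchange

We first show that condition (10) is exact. For products of orthogonal projections, finiteness of the path length is known, cf. [11]. We need a version which tolerates a small nonlinear and nonsymmetric perturbation.

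**Theorem 2** *Assume A1 and A2. Let $\bar x$ be a regular equilibrium at which (10) fails, and let $N\geq0$ and $\kappa>0$ be arbitrary. There are $C,r>0$ such that every agenda starting at an allocation $x^0$ with $\|x^0-\bar x\|<r$ satisfies*

$$\sum_n\|x^{n+1}-x^n\|\le C\|x^0-\bar x\|.$$

*If the agenda is fair, then $x^n\to\bar x$.*

*Proof* Now $M$ is symmetric. Put $\|\xi\|_M^2=\langle M\xi,\xi\rangle$. For any $\omega>0$, in a small neighborhood of $\bar x$ we have

$$\|\lambda(x)-\lambda(x')+M(x-x')\|\le\omega\|x-x'\|.$$

Below, $c$ and $C$ denote positive constants independent of the small number $\omega$.

Let $V$ be a subspace spanned by pair vectors. For $x$ near $\bar x$, the implicit function theorem gives a locally unique point $x_V\in x+V$ with $\lambda(x_V)\perp V$. We prove the following two statements by induction on $\dim V$. They concern finite runs of meetings with pair vectors in $V$ which start at some $x^0$ and stay in a sufficiently small neighborhood of $\bar x$.

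(a) The length of the run is at most $C\|x^0-x_V\|$.

(b) The length of the run is at most $C$ times its largest step.

Both are trivial for $V=\{0\}$. In general, cut the run into blocks, ending a block as soon as its pair vectors span $V$. Only the last block can be incomplete. Consider a block leading from $x_V+\xi$ to $x_V+\xi'$, with largest step $\Delta$. By (b) for smaller subspaces, its length is at most $C\Delta$.

For a single step $x\to x'$, both $\lambda(x')$ and $\lambda(x_V)$ are orthogonal to $x'-x$. Hence

$$\|x-x_V\|_M^2-\|x'-x_V\|_M^2\ge\|x'-x\|_M^2-2\omega\|x'-x_V\|\,\|x'-x\|.$$

Summing over the block, we obtain

$$\|\xi\|_M^2-\|\xi'\|_M^2\ge c\Delta^2-C\omega(\|\xi\|+\Delta)\Delta.\tag{14}$$

For small $\omega$ this gives $\Delta\le C\|\xi\|$.

Suppose that the block is complete. Each of its pair vectors $d$ is orthogonal to $\lambda$ at some point of the block, so $|\langle\lambda(x_V+\xi),d\rangle|\le C\Delta$. These vectors span $V$, and only finitely many such families exist. Therefore

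$$c\|\xi\|^2\le|\langle\lambda(x_V+\xi),\xi\rangle|\le C\Delta\|\xi\|,$$

that is, $\|\xi\|\le C\Delta$. For small $\omega$, (14) now shows that a complete block contracts $\|\xi\|_M$ by a fixed factor smaller than 1. Summing a geometric series gives (a). If the first block is complete, then (b) follows from (a) and $\|\xi\|\le C\Delta$. Otherwise (b) follows from the induction hypothesis.

For $V=H$ we have $x_V=\bar x$. A single step from a point $x$ near $\bar x$ has size $O(\|x-\bar x\|)$. So (a) shows that a run starting close enough to $\bar x$ never leaves the neighborhood, and the estimate follows. In particular, $x^n$ converges. Under a fair agenda all marginal values agree at the limit, which is $\bar x$ by Lemma 2. ∎

Next we show that the markets of Theorem 1 behave well when the order is left to chance.

**Theorem 3** *Assume A1 and A2. Let $\bar x$ be a regular equilibrium and let $0<\kappa\le\kappa_0$. There are $\delta>0$ and $N_1$ with the following property. If $N\ge N_1$ and the pairs are drawn independently and uniformly, then for every initial allocation*

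$$\mathbb E\|x^n-\bar x\|^2\le(1-\delta/N)^n\|x^0-\bar x\|^2.$$

*In particular, $x^n\to\bar x$ almost surely.*

*Proof* Put $h=u-\bar u$, $w=v-\bar\pi\mathbf 1$ and $V=\|x-\bar x\|^2=\|h\|^2+\kappa^2\|w\|^2$. Let $w^\circ$ be $w$ with its mean subtracted. By (8),

$$\kappa^2\|w\|^2\le\kappa^2\|w^\circ\|^2+m\|h\|^2/N.\tag{15}$$

We sum the changes of $V$ over all pairs. The pairs of outsiders contribute $-\kappa^2N\|w^\circ\|^2/2$. The pairs of firms contribute at most $C_0\|h\|^2$, with $C_0$ independent of $N$. Indeed, their meetings fix $\bar u$ and are $C^1$ near it, and $U$ is bounded.

For firm $i$ and outsider $k$, put $f=\mu_i(u)-v_k$, so that $|f|\le L\|h\|+|w_k|$. The transfer $t=\vartheta\kappa f$ changes $V$ by $2t(h_i+\kappa w_k)+2t^2$. We claim that

$$th_i\le\kappa fh_i+\kappa^2L|fh_i|.$$

If $fh_i\ge0$, this follows from $\vartheta\le1$. If $fh_i<0$, then $u_i$ moves in the direction of $\bar u_i$ by at most $\kappa P<\operatorname{dist}(\bar u,\partial U)$. No endpoint stops the flow, and (6) gives $\vartheta\ge1-\kappa L$. This proves the claim. So the change of $V$ is at most

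$$2\kappa fh_i+8\kappa^2(L^2\|h\|^2+w_k^2).$$

By (8) and (9), the sum of $fh_i$ over all $i$ and $k$ is at most $-\gamma N\|h\|^2$. Since $8m\kappa L^2\le\gamma$, the mixed pairs contribute at most $-\gamma\kappa N\|h\|^2+8m\kappa^2\|w\|^2$.

By (15), the sum over all pairs is therefore at most

$$-\big(\gamma\kappa N-C_0-8m^2/N\big)\|h\|^2-\big(N/2-8m\big)\kappa^2\|w^\circ\|^2 .$$

Using (15) again, for large $N$ this is at most $-2\delta NV$, with $\delta>0$ independent of $N$. For $N\ge m$ there are at most $2N^2$ pairs, and the estimate follows. It implies that $\sum_n\|x^n-\bar x\|^2<\infty$ almost surely. ∎

## 6 Markets without outsiders

Now let $N=0$, as in [17]. Ordinary small producers can take over the role of the outsiders near the equilibrium. This leads to a characterization of affine demand.

**Theorem 4** *Let $p$ be $C^2$ on an interval $(0,T_{\max})$, with $p>0$ and $p'<0$. Consider the markets without outsiders which have this inverse demand and satisfy A1 and A2.*

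(i) *Let $p$ be affine. Then in every such market, for every initial allocation and every fair agenda, the outputs converge to those of a CNW equilibrium.*

(ii) *Let $p$ be not affine. Then there is such a market, with increasing strictly convex quadratic costs, linear $q_i$ and a regular equilibrium $\bar x$, in which both assertions of Corollary 1 hold. In particular, from every allocation $x\ne\bar x$ some fair agenda prevents the outputs from converging to the equilibrium outputs.*

*Proof* (i) For affine $p$ the matrix $\nabla G$ is symmetric. So $G=\nabla\Phi$ on $A$ with a strongly convex $\Phi$. By (4), the function $\varphi=\Phi\circ Y$ satisfies

$$\varphi(u')\ge\varphi(u)-\langle\mu(u),u'-u\rangle+\tfrac\sigma2\|Y(u')-Y(u)\|^2.\tag{16}$$

As $\mu$ is continuous, $\varphi$ has the gradient $-\mu$.

Regard the trajectory as a polygonal path. While the resource flows from $j$ to $i$, the function $\varphi$ decreases at the rate $\mu_i-\mu_j>0$. Let $u^*$ be a cluster point of the allocations, and put $y^*=Y(u^*)$ and $\mu^*=\mu(u^*)$. On the path $\varphi\ge\varphi(u^*)$, so (16) gives

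$$\Psi(u):=2\big(\varphi(u)-\varphi(u^*)\big)+\langle\mu^*,u-u^*\rangle\ge\tfrac\sigma2\|Y(u)-y^*\|^2.$$

By (3), $\mu$ is a continuous function of $Y$. Choose $\delta>0$ such that $\|Y(u)-y^*\|\le\delta$ implies

$$\mu_i^*-\mu_j^*\le2\big(\mu_i(u)-\mu_j(u)\big)\quad\text{whenever }\mu_i^*>\mu_j^*.$$

As long as $\|Y(u)-y^*\|\le\delta$, the function $\Psi$ does not increase along the path. Since $\Psi\to0$ along a subsequence, it eventually falls below $\sigma\delta^2/2$. From then on the path cannot leave this region. Hence $\Psi\to0$ and $Y\to y^*$ along the whole path.

It remains to verify (2). Suppose that $\mu_i^*>\mu_j^*$ and $y_i^*<b_i$. By Lemma 1, firm $i$ eventually stays below its upper bound. So every late meeting of $i$ and $j$ ends with $u_j=q_j(a_j)$, and fairness gives $y_j^*=a_j$.

Let $\pi$ be the largest $\mu_i^*$ among the firms with $y_i^*<b_i$, or $0$ if there is no such firm. Then $\mu_j^*>\pi$ implies $y_j^*=b_j$, and $\mu_j^*<\pi$ implies $y_j^*=a_j$. Together with (3) and the optimality conditions for $Y(u^*)$, this gives the inclusions in (2). Clearly $\sum_jq_j(y_j^*)\le\Xi$.

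Let $\pi>0$. If $\mu_j^*>0$, then $u_j\to q_j(y_j^*)$ by Lemma 1. If $\mu_j^*=0$, then $y_j^*=a_j$ and $u_j=q_j(a_j)$ infinitely often. Moreover, $u_j$ increases only while $\mu_j>0$, hence only while $u_j=q_j(Y_j)$. So again $u_j\to q_j(y_j^*)$. Thus $\sum_jq_j(y^*_j)=\Xi$, and $(\pi,y^*)$ is a CNW equilibrium.

(ii) Choose $\bar T$ with $p''(\bar T)\ne0$. Below, $p,p',p''$ are evaluated at $\bar T$. Fix $s\in(0,\bar T)$ with $p+sp'>0$. Fix $\chi\ge(p''\bar T)^2/(4|p'|)$ so large that the nonsymmetric matrix

$$\tilde B=(\chi+|p'|)I_2-\frac14\begin{pmatrix}p'+2sp''&p'+2sp''\\ p'&p'\end{pmatrix}$$

is positive definite. Put $\tilde\kappa=4/(\chi+|p'|)$ and take $n\ge K(\tilde B,\tilde\kappa)$.

The market has $n+2$ firms. Firms 1 and 2 have $q_i(y_i)=y_i$, and the others have $q_k(y_k)=2y_k$. With $\beta=(\bar T-s)/(n+1)$, put

$$\bar y_1=\beta/2+s,\qquad\bar y_2=\beta/2,\qquad\bar y_k=\beta\quad(k\ge3).$$

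These outputs sum to $\bar T$. For large $n$ all marginal revenues $p+\bar y_ip'$ are positive. Choose $\bar\pi>0$ smaller than half of each of them. Take quadratic costs with

$$c_i''=\chi,\qquad c_i'(\bar y_i)=p+\bar y_ip'-\bar\pi q_i'>0.$$

Then

$$\langle\nabla G(\bar y)h,h\rangle\ge(\chi+|p'|)\|h\|^2+|p'|\langle\mathbf 1,h\rangle^2-|p''|\bar T\|h\|\,|\langle\mathbf 1,h\rangle|\ge|p'|\,\|h\|^2.$$

Let the $A_i$ be small intervals around the $\bar y_i$, and let $\Xi=\sum q_i(\bar y_i)$. Then A1 and A2 hold, the costs are increasing on the $A_i$, and $\bar x=(q_i(\bar y_i))_i$ is a regular equilibrium.

A displacement $\xi\in H$ of the holdings changes the total output by $\tau=(\xi_1+\xi_2)/2$. To first order, the marginal values change by

$$-(\chi+|p'|)\xi_i+(p'+\bar y_ip'')\tau\quad(i=1,2),\qquad-\xi_k/\tilde\kappa+\tfrac12(p'+\beta p'')\tau\quad(k\ge3).$$

Meetings depend only on differences of marginal values, so we may subtract $\frac12(p'+\beta p'')\tau$ from all of them. What remains is $-\operatorname{diag}(\tilde B,\tilde\kappa^{-1}I_n)\xi$. On $H$, the linearized meetings are thus those of Proposition 3, with the firms $k\ge3$ in place of the outsiders. Hence the set of all pairs expands at $\bar x$, and Corollary 1 applies. The assertion about the outputs follows from Lemma 2. ∎
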